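\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\EVAL}{\mathrm{EVAL}}
\newcommand{\pEVAL}{p\text{-}\mathrm{EVAL}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
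\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\algA}{\mathbb{A}}
\newcommand{\algE}{\mathbb{E}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{No tractability dichotomy for well-designed SPARQL\\ with FILTER or SELECT, unless $\FPT=\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero showed that a recursively enumerable class of well-designed SPARQL queries over AND, OPTIONAL and UNION is tractable if a computable width measure is bounded on it, and W[1]-hard otherwise. He asked for a characterisation of the fixed-parameter tractable classes when FILTER or SELECT is added. We prove that, unless $\FPT=\Wone$, neither extension has a classification of this form. Each contains a decidable class whose evaluation problem is neither fixed-parameter tractable nor W[1]-hard. Moreover, no computable width measure characterises its fixed-parameter tractable classes, or its polynomial-time classes. The same holds for unions of conjunctive queries with inequalities over one fixed schema. The databases are unrestricted throughout. Our main tool is a sum-product argument, which yields single queries that are as hard as $k$-clique on databases of prescribed sizes and easy on all databases whose size is far from these.
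\end{abstract}

\section{Introduction}

SPARQL is the language in which RDF data is queried. Its \emph{well-designed} fragment, introduced by P\'erez, Arenas and Gutierrez \cite{PAG}, restricts how variables may be shared across the OPTIONAL operator. Evaluation remains intractable in this fragment, and a line of work has looked for structural conditions on queries that make it efficient \cite{LPPS,BPS,KPS}.

The model for such work is the theorem of Dalmau, Kolaitis and Vardi \cite{DKV} and Grohe \cite{Grohe}. A recursively enumerable class of conjunctive queries (CQs) of bounded arity can be evaluated in polynomial time if its cores have bounded treewidth, and is W[1]-hard otherwise. This theorem provides a \emph{dichotomy}, and also a \emph{computable width measure} that separates the two sides. Chen \cite{Chen} obtained both for existential positive queries, with fixed-parameter tractability on the easy side. Romero \cite{Romero} obtained both for well-designed SPARQL with AND, OPTIONAL and UNION, by means of \emph{domination width}.

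Two basic operators, FILTER and SELECT, are missing from Romero's theorem. He noted that each gives rise to classes that are NP-hard or coNP-hard and yet fixed-parameter tractable. He therefore proposed to characterise the fixed-parameter tractable classes. For SELECT, Mengel and Skritek \cite{MS} did so for \emph{simple} well-designed pattern trees, in which no relation symbol is repeated. FILTER brings in inequalities, and with them the problem of finding a small subgraph. Here one knows algorithms for bounded treewidth \cite{AYZ}, hardness for bicliques, grids and walls \cite{Lin,CGL}, and dichotomies for certain multicoloured variants \cite{Meeks}. The corresponding exact counting problems are classified completely \cite{CDM}. This leaves the following question: \emph{is there a theorem in the style of Grohe's for well-designed SPARQL with FILTER or SELECT?}

We show that there is not, unless $\FPT=\Wone$. Our results hold for each of three languages:
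\begin{itemize}
\item $\LL_{\neq}$, the Boolean unions of CQs with inequalities, over one fixed schema of arity three;
\item $\LL_{\mathrm F}$, the well-designed patterns built from AND, one OPTIONAL and one FILTER, whose condition is a Boolean combination of equalities;
\item $\LL_{\mathrm S}$, the well-designed patterns built from AND, OPTIONAL and UNION, with one SELECT on top.
\end{itemize}
Our main result is Theorem~\ref{thm:main}. \emph{If $\FPT\neq\Wone$, then each of these languages contains a decidable class whose evaluation problem is neither fixed-parameter tractable nor W[1]-hard.} No other decidable problem outside FPT can replace CLIQUE as the common source of hardness, and infinitely many different complexities occur. Our second result, Theorem~\ref{thm:width}, needs no assumption. \emph{For every computable width measure there is a decidable class that has bounded width and is W[1]-hard, or one that has unbounded width and can be evaluated in polynomial time.}

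Intermediate problems go back to Ladner \cite{Ladner} and, in parameterised complexity, to Downey and Fellows \cite{DF}. For PTIME versus NP, intermediate classes of queries can be obtained by choosing the queries sparsely \cite{BG,CTW}. This does not work for FPT versus W[1], since a reduction may spend any computable amount of time looking for a suitable query. Roth and Wellnitz \cite{RW} realise every problem in W[1] as a homomorphism problem, but they restrict the databases as well as the queries. In our setting the databases are arbitrary, so the gaps that a diagonalisation needs must be produced by the query itself.

Our main technical result, Theorem~\ref{thm:program}, produces them. Each of our queries has the form $\theta\vee\alpha$, where $\alpha$ is a CQ and $\theta$ is one fixed union of CQs with inequalities. As with domination width, an easy disjunct makes a hard one irrelevant on many databases. The query $\theta$ fails only if every small part of the database embeds into a field of order $p^p$ whose constants record a run of a counter machine that approves $p$. The query $\alpha$ asks for a $k$-clique on whose vertices many field operations are defined. The difficulty is that $\theta$ cannot demand that any fact be present, so arbitrary fragments of many different fields may be glued together. We prove that if the operations are defined often enough in such a database, then its size is polynomially related to $p^p$ for an approved $p$, apart from small exceptions. Far from these sizes there are few candidates for the clique, and they can be listed.

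The proof borrows several ideas. The extraction of a field from an approximate one follows Bourgain, Katz and Tao \cite{BKT} and Tao \cite{TaoRings}; we have to carry it out without an ambient ring. Coding information on the small fixed field of an automorphism is familiar from the model theory of finite difference fields \cite{Zou}. To count candidates we iterate an elementary container argument, in the spirit of \cite{BMS,ST} and of the iterated condensers of \cite{BKSSW}.

\head{Organisation.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:gap} proves the statement about sizes, except for one lemma that is proved in the appendix. Section~\ref{sec:queries} constructs the queries and translates them into SPARQL. Section~\ref{sec:main} derives the main theorems, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\head{Databases and queries.} A \emph{database} $D$ is a finite set of facts over a relational schema. We write $\dom(D)$ for the set of elements occurring in its facts, and $D[U]$ for the set of facts whose entries all lie in $U$. The \emph{size} of $D$ is the length of its encoding, which is at least $\max\{2,|\dom(D)|\}$. An \emph{embedding} of $D$ into $D'$ is an injective map $\dom(D)\to\dom(D')$ that sends facts to facts. A Boolean \emph{CQ with inequalities} is an existentially closed conjunction of atoms and conditions $x\neq y$, in which every variable occurs in an atom.

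\head{SPARQL.} We use the algebra of \cite{PAG}. An \emph{RDF graph} $G$ is a finite set of triples of IRIs, and a \emph{mapping} is a partial function from variables to IRIs. A \emph{triple pattern} is a triple of IRIs and variables. Its answers are the mappings, defined exactly on its variables, that send it into $G$. The answers $\sem{P}{G}$ of a compound pattern are defined as follows.
\begin{itemize}
\item AND takes the unions of compatible answers of its two arguments, and UNION takes the answers of either argument.
\item $P_1\OPT P_2$ returns the answers of $P_1\AND P_2$, and those answers of $P_1$ that are compatible with no answer of $P_2$.
\item $P\FILTER R$ keeps the answers of $P$ that satisfy $R$. Here $R$ is a Boolean combination of equalities between variables of $P$ and IRIs.
\item SELECT restricts every answer to a given set of variables.
\end{itemize}
A UNION-free pattern is \emph{well-designed} if, for each subpattern $P_1\OPT P_2$, every variable that occurs both in $P_2$ and outside the subpattern also occurs in $P_1$. Unions of such patterns are called well-designed too.

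For a class $\C$ of SPARQL queries, $\EVAL(\C)$ asks whether $\mu\in\sem{P}{G}$, given $P\in\C$, $G$ and $\mu$. For a class of Boolean queries, it asks whether $D\models q$, given $q\in\C$ and $D$. We write $\pEVAL(\C)$ when the size of the query is the parameter.

\head{Parameterised complexity.} We follow \cite{FG}. A problem is in $\FPT$ if instances of length $n$ and parameter $k$ can be decided in time $g(k)n^{O(1)}$ with $g$ computable. By a \emph{reduction} we mean an fpt Turing reduction, that is, an oracle algorithm with such a running time whose oracle calls have parameter at most $g(k)$. Hardness thus does not distinguish a problem from its complement, and our non-hardness results also exclude many-one reductions. The problem $p$-CLIQUE is W[1]-complete.

\head{Finite fields.} We use the following standard facts \cite{LN}. The polynomial $X^p-X-1$ is irreducible over $\Fp$. Let $\sigma$ be an automorphism of a finite field $F$, with fixed field $K$ and trace $\Tr\colon F\to K$. Then the form $(x,y)\mapsto\Tr(xy)$ is non-degenerate, and $\Tr(x)=0$ if and only if $x=\sigma(z)-z$ for some $z\in F$.

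\section{A gap theorem for local databases}\label{sec:gap}

\subsection{Standard databases}

\head{The machine.} Let $\gamma_0,\gamma_1,\dots$ be a standard enumeration of the partial computable functions $\mathbb N\to\{0,1\}$. We fix a deterministic counter machine $\M$ with states $0,\dots,\nu-1$, where $\nu\geq2$, and with $\ell$ counters, all initially $0$. It has an input $j\in\mathbb N$ and never halts. In one step it tests which counters equal $0$ and which equal $j$, changes state, and changes each counter by at most one, keeping it non-negative. Some states are called \emph{green}.

Since counter machines are universal \cite{Minsky}, we can choose $\M$ to behave as follows. On input $j$ it computes $\gamma_j(0),\gamma_j(1),\dots$ in turn, spending at least one step on each. It is in a green state exactly when some value has been computed and the most recent one is $1$. By doubling the states, we also arrange that every step changes the parity of the state number. Put
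\[
\Gamma_j=\{p\text{ prime}\mid p>\max\{j,\nu\}\text{ and $\M$ on input $j$ is green at time }p-1\}.
\]

\head{The schema.} We use binary operations $+,\times$, unary operations $\sigma,\lo,\hi$, and constants $0,1,t,u,\inp,g_0,\dots,g_\ell$. An operation of arity $r\geq0$ is stored as a relation of arity $r+1$, and we write its facts as equations. The schema has one further binary relation $E$.

For $p\in\Gamma_j$, the \emph{standard database} $S_{p,j}$ is defined as follows. Its elements form the field $\Fp(t)$ of order $p^p$, where $t^p=t+1$. The symbols $+,\times,0,1,t$ have their usual meaning, and $\sigma(x)=x^p$, so that $\sigma(t)=t+1$. Every element $x$ is a polynomial in $t$ of degree less than $p$. Let $x[a]$ denote the value of this polynomial at $a\in\Fp$.
\begin{itemize}
\item $u=t(t+1)\cdots(t+\frac{p-1}{2})$.
\item $\lo(x)$ and $\hi(x)$ are the remainder and the quotient of the polynomial $x$ on division by $u$. Both have degree at most $\frac{p-1}2$.
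\item $\inp=j$.
\item For $a=0,\dots,p-1$, the value $g_0[a]$ is the state of $\M$ on input $j$ at time $a$, and $g_1[a],\dots,g_\ell[a]$ are its counters. This determines the $g_i$ by interpolation.
\item $E$ contains all pairs.
\end{itemize}

The values $x[a]$ can be expressed with $\sigma$ and $t$. The polynomial $X^p-X-1$ has roots $t+i$ for $i\in\Fp$, its derivative is $-1$, and its value at each $a\in\Fp$ is $-1$. Expanding $x(X)/(X^p-X-1)$ in partial fractions and putting $X=a$ gives
\begin{equation}\label{eq:trace}
x[a]=\Tr(xe_a),\qquad\text{where } e_a=\frac1{a-t}.
\end{equation}

\subsection{Locality}

\begin{definition}[Local database]
A database is \emph{$L$-local} if every set of at most $L$ of its facts embeds into some standard database.
\end{definition}

Different sets of facts may use different $p$ and $j$. We always take $L\geq2$. Then the operations of an $L$-local database are partial functions, and addition is cancellative where it is defined. Subsets of $L$-local databases are $L$-local.

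A local database $D$ \emph{has input $j$} if all constants are defined, the numerals $0$, $0+1$, $(0+1)+1,\dots$ are defined up to the numeral for $j$, and this last numeral equals $\inp$. Once $j$ is fixed, $N$ denotes the set of values of these constants and numerals. A set $X\subseteq\dom(D)$ is \emph{$d$-closed} if every term of depth at most $d$, built with $+,\times,\sigma,\lo,\hi$ from elements of $X$, is defined in $D$. A triple $(a,x,z)$ is \emph{closed} if $N\cup\{a,x,z\}$ is $3$-closed.

In $S_{p,j}$ all triples are closed. The next theorem says that even a polynomially small density of closed triples occurs only near the sizes of standard databases, apart from sizes bounded in terms of $j$.

\begin{theorem}[Gap theorem]\label{thm:gap}
There are integers $L,m_0\geq 2$ and a rational $\delta\in(0,1)$ such that the following holds for all $j$. Suppose that an $L$-local database with input $j$ has $m\geq m_0$ elements and at least $m^{3-\delta}$ closed triples. Then there is a prime $p$ with $m^{1/3}\leq p^p\leq m^2$ such that $p\leq j$ or $p\in\Gamma_j$.
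\end{theorem}

The proof has two ingredients. Call a local database \emph{total} if all constants are defined and $+,\times,\sigma$ are defined on all arguments. The first ingredient turns a database with many closed triples into a total one. It is proved in the appendix.

\begin{lemma}[Completion]\label{lem:completion}
For every $L_0\geq2$ there are $L,m_0\geq2$ and a rational $\delta\in(0,1)$ such that the following holds for all $j$. Suppose that an $L$-local database with input $j$ has $m\geq m_0$ elements and at least $m^{3-\delta}$ closed triples. Then there is a total $L_0$-local database with input $j$ that has at most $m^{1.1}$ elements, and in which $\lo$ and $\hi$ are both defined on a set of at least $m^{0.9}$ elements.
\end{lemma}

The second ingredient pins down the size of a total database. The delicate part is the upper bound, which must exclude large extension fields of a standard database. This is the purpose of $\lo$ and $\hi$.

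\begin{lemma}[Rigidity]\label{lem:rigidity}
There is $L_0\geq2$ such that the following holds for all $j$. Let $F$ be the domain of a total $L_0$-local database with input $j$, and let $\lo$ and $\hi$ be defined on a non-empty set $A\subseteq F$. Then there is a prime $p$, with $p\leq j$ or $p\in\Gamma_j$, such that
\[
p^p\leq|F|\qquad\text{and}\qquad |A|^2\leq p^{2p}\,|F|.
\]
\end{lemma}

\begin{proof}
Consider a universal sentence with equality over $+,\times,\sigma$ and the constants, which may also have atoms $\lo(x)=y$ and $\hi(x)=y$ as hypotheses. If it holds in all standard databases, then it holds in $F$, provided $L_0$ is large in terms of the sentence. Indeed, a counterexample is witnessed by boundedly many facts, and an embedding of these facts preserves both equalities and inequalities between the values of its terms. We call this \emph{transfer}. We use it for finitely many sentences, none depending on $j$, and this fixes $L_0$.

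\emph{The field.} By transfer, $F$ is a commutative semiring with cancellative addition, without zero divisors, and with $0\neq1$. Being finite, it is a field. Likewise $\sigma$ is an automorphism, $\sigma(t)=t+1$, and the numerals for $0,\dots,\nu$ are distinct. So the characteristic $p$ of $F$ is odd and exceeds $\nu$. Let $K$ be the fixed field of $\sigma$, let $\Tr$ be the trace to $K$, and put $e_a=1/(a-t)$ for $a\in K$. This makes sense because $t\notin K$.

Let $\Val(x,a,b,z)$ be the formula
\[
\sigma(a)=a\ \wedge\ \sigma(b)=b\ \wedge\ x-b=(a-t)(\sigma(z)-z),
\]
with terms moved across the last equation to avoid subtraction. For $a,b\in K$, it holds for some $z$ if and only if $\Tr(xe_a)=b\Tr(e_a)$. By \eqref{eq:trace}, in a standard database this means $x[a]=b$. In particular $\Val(1,a,0,z)$ never holds there, and transfer gives $\Tr(e_a)\neq0$ in $F$. So we may define in $F$
\[
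x[a]=\Tr(xe_a)/\Tr(e_a)\qquad(a\in K).
\]
Universal statements about these values also transfer, since each value can be introduced by a hypothesis $\Val$.

\emph{The run.} The following statements hold in standard databases, and hence in $F$.
\begin{enumerate}
\item For all $a\in K$, the value $g_0[a]$ is one of $0,\dots,\nu-1$.
\item The tuple $(g_i[0])_i$ is the initial configuration of $\M$.
\item For all $a\in K\setminus\{-1\}$, the tuple $(g_i[a+1])_i$ arises from $(g_i[a])_i$ by one step of $\M$. Here the updates, and the tests against $0$ and $\inp$, are performed in the field.
\item The state $g_0[-1]$ is green.
\end{enumerate}
Suppose that $a\in K\setminus\Fp$. Then the coset $a+\Fp$ avoids $-1$. By (1) and (3), the parity of the state alternates around this cycle of odd length $p$, which is impossible. Therefore $K=\Fp$.

Assume that $p>j$. Up to time $p-1$ all counters of $\M$ are less than $p$, so the tests modulo $p$ agree with the true tests. By (2) and (3), the $g_i$ record the true run on input $j$. By (4), $p\in\Gamma_j$.

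\emph{The lower bound.} The conjugates of $t$ over $K=\Fp$ are the $p$ elements $t+i$. So the subfield $F_0=\Fp(t)$ has degree $p$, and $p^p\leq|F|$.

\emph{The upper bound.} The $p$ elements $e_a$ form a basis of $F_0$ over $\Fp$, because a linear dependence would give a non-zero polynomial of degree less than $p$ vanishing at $t$.

Next we show that $u\in F_0$. The element $u_0=t(t+1)\cdots(t+\frac{p-1}2)$ of $F_0$ satisfies $2t\,\sigma(u_0)=(2t+1)u_0$. The constant $u$ satisfies the same equation in every standard database, and hence in $F$. Thus $u/u_0$ is fixed by $\sigma$, and $u\in F_0$.

Call the values of $\lo$ and $\hi$ \emph{halves}. In a standard database the degrees of two halves add up to less than the characteristic, so their product needs no reduction. Transfer therefore gives
\begin{equation}\label{eq:halves}
(yy')[a]=y[a]\,y'[a]\qquad\text{and}\qquad x=\lo(x)+u\hi(x)
\end{equation}
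for all halves $y,y'$, all $a\in\Fp$ and all $x\in A$.

Partition $A$ into at most $p^{2p}$ classes according to the values $\lo(x)[a]$ and $\hi(x)[a]$ for $a\in\Fp$. Let $x,x'$ be in the same class, let $\Delta$ be $\lo(x)-\lo(x')$ or $\hi(x)-\hi(x')$, and let $y$ be any half. By \eqref{eq:halves}, $\Tr(e_a\Delta y)=0$ for all $a\in\Fp$. Hence $\Tr(v\Delta y)=0$ for all $v\in F_0$. Taking $v\in\{1,u,u^2\}$ and using \eqref{eq:halves} again, we get
\[
\Tr\bigl((x-x')x''\bigr)=0\qquad\text{for all }x''\in A.
\]
So each class lies in a coset of the orthogonal complement of $A$. The trace form is non-degenerate, so this complement has at most $|F|/|A|$ elements. It follows that $|A|\leq p^{2p}|F|/|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $L_0$ from Lemma~\ref{lem:rigidity}, and then $L,m_0,\delta$ from Lemma~\ref{lem:completion}. Together the lemmas give a prime $p$, with $p\leq j$ or $p\in\Gamma_j$, such that $p^p\leq m^{1.1}$ and $p^{2p}\geq m^{1.8-1.1}$.
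\end{proof}

\section{Queries that are hard at prescribed sizes}\label{sec:queries}

\subsection{The queries}

Fix $L,m_0,\delta$ as in Theorem~\ref{thm:gap} and put $\eta=\delta/3$. Up to isomorphism, only finitely many sets of at most $L$ facts embed into no standard database. Read each of them as a CQ, with inequalities between all its variables, and let $\theta$ be the union of these queries. Then
\[
D\not\models\theta\quad\Longleftrightarrow\quad D\text{ is $L$-local}.
\]
Since $\theta$ is one fixed finite object, it can be built into our algorithms. We need no procedure for finding it.

For $k\geq2$, let $d=d(k)$ be least with $(1-\eta)^d\leq1/k$. Let $\alpha_{j,k}$ be the CQ, with one variable for each term involved, that says the following about a local database:
\begin{quote}
it has input $j$, and there are $v_1,\dots,v_k$ such that $N\cup\{v_1,\dots,v_k\}$ is $3d$-closed and $E(v_i,v_{i'})$ holds for all $i<i'$.
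\end{quote}
Put $q_{j,k}=\theta\vee\alpha_{j,k}$. This query is computable from $j$ and $k$. We list its atoms in a fixed order from which $j$ and $k$ can be read off in polynomial time, and number its variables by first occurrence.

\begin{theorem}[Prescribed hardness]\label{thm:program}
There are a constant $c$, a computable function $f$ and an algorithm $\algE$ with the following properties, for all $j\geq0$ and $k\geq2$.
\begin{enumerate}
\item Given $j$, a prime $p\in\Gamma_j$ and a graph $H$ with at most $p^p$ vertices, one can compute in time $(p^p)^c$ a database that satisfies $q_{j,k}$ if and only if $H$ has a $k$-clique.
\item Given $j$, $k$ and any database $D$ of size $M$, the algorithm $\algE$ decides whether $D\models q_{j,k}$ in time $f(j,k)M^{k+c}$. It takes time at most $f(j,k)M^c$ unless some $p\in\Gamma_j$ satisfies
\begin{equation}\label{eq:window}
M^{1/(6k)}\leq p^p\leq M^2 .
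\end{equation}
\end{enumerate}
\end{theorem}

The gap theorem saves only $\delta$ in an exponent, whereas (2) needs an exponent independent of $k$. We get there by iterating the following observation.

\begin{lemma}\label{lem:containers}
Let $m\geq2$ be real, let $|U|\leq m$, and let $\Omega\subseteq U^3$ have at most $m^{3-3\eta}$ elements. There is a family of at most $m^3$ subsets of $U$, each of size at most $m^{1-\eta}$, such that every $Y\subseteq U$ with $Y^3\subseteq\Omega$ lies in one of them.
\end{lemma}

\begin{proof}
Let $U_*$ consist of the $a$ that begin more than $m^{2-2\eta}$ triples of $\Omega$. For $a\notin U_*$, let $U_a$ consist of the $x$ such that $(a,x)$ begins more than $m^{1-\eta}$ triples. For $a\notin U_*$ and $x\notin U_a$, let $U_{a,x}=\{z\mid(a,x,z)\in\Omega\}$. These are at most $1+m+m^2\leq m^3$ sets, each of size at most $m^{1-\eta}$.

Let $Y^3\subseteq\Omega$. If $Y\not\subseteq U_*$, pick $a\in Y\setminus U_*$. If also $Y\not\subseteq U_a$, pick $x\in Y\setminus U_a$. Then $Y\subseteq U_{a,x}$.
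\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
For (1), construct $S_{p,j}$, identify the vertices of $H$ with distinct elements of it, and keep only the $E$-facts that are edges of $H$. The result is a subset of a standard database, so it falsifies $\theta$. It has input $j$ and all terms are defined in it. So it satisfies $\alpha_{j,k}$ exactly when $H$ has a $k$-clique.

For (2), the algorithm $\algE$ first evaluates the fixed query $\theta$ and accepts if it holds. Otherwise $D$ is $L$-local, and $\algE$ rejects unless $D$ has input $j$. Let $V_i$ be the set of $i$-tuples whose entries, together with $N$, form a $3d$-closed set. Since $V_{i+1}\subseteq V_i\times\dom(D)$, the algorithm can compute $V_1,\dots,V_k$ in turn. It then looks for a tuple in $V_k$ that satisfies the $E$-atoms. Up to a computable factor depending on $j$ and $k$, this takes time $M^{O(1)}(1+\max_i|V_i|)$. As $|V_i|\leq M^k$, the first bound follows.

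Now suppose that no $p\in\Gamma_j$ satisfies \eqref{eq:window}. We may assume $M>(m_0+j^j)^{6k}$, since smaller databases can be absorbed into $f$. We show that $|V_i|\leq M^{1+3/\eta}$ for each $i\leq k$.

For $0\leq s\leq d$, put $M_s=M^{(1-\eta)^s}$. For $\bar v\in V_i$, let $Y_s(\bar v)$ be the set of values of the terms of depth at most $3(d-s)$ over $N$ and the entries of $\bar v$. We construct families $\U_s$ of supersets of $N$, each of size at most $M_s$, such that every $Y_s(\bar v)$ lies in a member of $\U_s$. We begin with $\U_0=\{\dom(D)\}$.

Let $s<d$ and $U\in\U_s$. The database $D[U]$ is $L$-local and has input $j$. We claim that it has at most $M_s^{3-\delta}$ closed triples. Otherwise its number $m$ of elements satisfies
\[
M\geq M_s\geq m\geq M_s^{1/2}\geq M^{1/(2k)}\geq m_0,
\]
and it has at least $m^{3-\delta}$ closed triples. Theorem~\ref{thm:gap} then gives a prime $p$ satisfying \eqref{eq:window}, with $p\leq j$ or $p\in\Gamma_j$. The lower bound on $M$ excludes the first case, and our assumption excludes the second.

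So Lemma~\ref{lem:containers}, with $m=M_s$, applies to the closed triples of $D[U]$. Let $\U_{s+1}$ consist of those resulting sets that contain $N$, taken over all $U\in\U_s$. If $Y_s(\bar v)\subseteq U$, then every triple from $Y_{s+1}(\bar v)$ is closed in $D[U]$. Hence $Y_{s+1}(\bar v)$ lies in a member of $\U_{s+1}$, as required.

In the end, $|\U_d|\leq\prod_{s<d}M_s^3\leq M^{3/\eta}$. Every $\bar v\in V_i$ has all its entries in one member of $\U_d$. Each member has at most $M_d\leq M^{1/k}$ elements, and so accounts for at most $M$ tuples.
\end{proof}

From now on we repeat one atom of $\alpha_{j,k}$ often enough that $|q_{j,k}|\geq f(j,k)+k$. This does not affect Theorem~\ref{thm:program}, since $\algE$ is given only $j$, $k$ and $D$.

\subsection{From inequalities to FILTER and SELECT}

\begin{proposition}\label{prop:sparql}
The queries $q_{j,k}$ have translations into $\LL_{\mathrm F}$ and into $\LL_{\mathrm S}$ that can be computed and inverted in polynomial time. Let $\Q$ be a class of queries $q_{j,k}$ and let $\C$ be its image under either translation. Then $\EVAL(\Q)$ and $\EVAL(\C)$ reduce to each other in polynomial time, with at most one oracle call, made on the corresponding query.
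\end{proposition}

In particular, $\pEVAL(\Q)$ and $\pEVAL(\C)$ are equivalent, and $\C$ is decidable if $\Q$ is.

\begin{proof}
For each relation $R$ of arity $r$, fix IRIs $R_1,\dots,R_r$. To \emph{reify} an atom $R(x_1,\dots,x_r)$ is to replace it by the triple patterns $(y,R_i,x_i)$ for $i\leq r$, where $y$ is a fresh variable. An RDF graph $G$ determines, in polynomial time, the database
\[
D(G)=\{R(a_1,\dots,a_r)\mid\text{there is $b$ with $(b,R_i,a_i)\in G$ for all $i\leq r$}\}.
\]
Conversely, every database is $D(G)$ for a graph $G$ that uses one fresh IRI per fact. We may add to this graph a triple $(o,o,o)$, where $o$ is a further fixed IRI.

\emph{FILTER.} Reify all atoms of $q=q_{j,k}$. Let $n$ be the largest number of triple patterns in a disjunct, counted with repetitions. Let $B$ be the AND of $n$ triple patterns with $3n$ distinct variables. For each disjunct, write a conjunction saying that the first triples of $B$ have the IRIs, the coincidences and the inequalities that this disjunct requires. Let $\varphi$ be the disjunction of these conjunctions. Then $B\FILTER\varphi$ has an answer over $G$ exactly when $D(G)\models q$. The translation of $q$ is the well-designed pattern
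\[
(o,o,o)\OPT(B\FILTER\varphi).
\]
The empty mapping is an answer if and only if $(o,o,o)\in G$ and $D(G)\not\models q$. Any other answer binds all the variables, so other mappings can be checked directly. This gives both reductions.

\emph{SELECT.} Add a binary relation $\approx$ to the schema. Let $\theta'$ be the union of the following queries:
\begin{enumerate}
\item[(i)] queries saying that $\approx$ is not reflexive on the domain, is not symmetric, is not transitive, or is not compatible with one of the relations;
\item[(ii)] the disjuncts of $\theta$, with each $x\neq y$ replaced by $\neg(x\approx y)$.
\end{enumerate}
Each of these can be written as a CQ with negated atoms in which every variable occurs in a positive atom. If a query in (i) holds, then so does $\theta'\vee\alpha_{j,k}$. Otherwise $\approx$ is a congruence, and $\theta'\vee\alpha_{j,k}$ holds if and only if $q_{j,k}$ holds in the quotient. Conversely, we can interpret $\approx$ as equality. As (i) is a fixed list, evaluating either query reduces in polynomial time to evaluating the other.

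Translate each disjunct of $\theta'\vee\alpha_{j,k}$ into $(\cdots(B_0\OPT B_1)\cdots)\OPT B_r$. Here $B_0$ reifies the positive atoms, and $B_i$ reifies the $i$-th negated atom with a fresh variable $y_i$. This pattern is well-designed. Take the UNION of these patterns and SELECT all the variables $y_i$. The empty mapping is an answer if and only if $D(G)\models\theta'\vee\alpha_{j,k}$. Since $\alpha_{j,k}$ has no negated atom, a non-empty answer can come only from the fixed part $\theta'$. Such answers can be checked in polynomial time.
\end{proof}

\section{The non-dichotomy results}\label{sec:main}

\subsection{Main theorems}

\begin{theorem}[Main]\label{thm:main}
Assume $\FPT\neq\Wone$. Let $\LL$ be one of $\LL_{\neq},\LL_{\mathrm F},\LL_{\mathrm S}$, and let $\Pi_1,\dots,\Pi_r$ be decidable parameterised problems outside $\FPT$. There is a decidable class $\C\subseteq\LL$ such that $\pEVAL(\C)\notin\FPT$ and no $\Pi_i$ reduces to $\pEVAL(\C)$.

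In particular, for some decidable $\C\subseteq\LL$, the problem $\pEVAL(\C)$ is neither in $\FPT$ nor $\Wone$-hard.
\end{theorem}

The proof is in the next subsection. The assumption is necessary for $\LL_{\neq}$, whose evaluation problem lies in W[1] \cite{FG}. Applying the theorem repeatedly, with the problems already obtained as the $\Pi_i$, gives infinitely many classes with pairwise inequivalent evaluation problems.

\begin{theorem}[No computable width]\label{thm:width}
Let $\LL$ be one of $\LL_{\neq},\LL_{\mathrm F},\LL_{\mathrm S}$, and let $w\colon\LL\to\mathbb N$ be computable. There is a decidable class $\C\subseteq\LL$ such that one of the following holds:
\begin{enumerate}
\item $w$ is bounded on $\C$, and $\pEVAL(\C)$ is $\Wone$-hard;
\item $w$ is unbounded on $\C$, and $\EVAL(\C)$ is in {\rm PTIME}.
\end{enumerate}
Hence, if $\FPT\neq\Wone$, boundedness of $w$ characterises neither the fixed-parameter tractable classes nor the polynomial-time classes.
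\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sparql}, we may compose $w$ with the translation and work with the queries $q_{j,k}$. The recursion theorem with parameters gives a computable function $j(b,k)$ such that $\gamma_{j(b,k)}$ is constantly $1$ if $w(q_{j(b,k),k})\leq b$, and constantly $0$ otherwise.

Suppose that for some $b$ the first alternative holds for all $k\geq2$. Then $w$ is bounded on the decidable class $\{q_{j(b,k),k}\mid k\geq2\}$. The set $\Gamma_{j(b,k)}$ contains all primes above a bound computable from $k$. Given a graph with $n\geq2$ vertices, take the least prime $p$ above this bound with $p^p\geq n$. By Bertrand's postulate,
\begin{equation}\label{eq:bertrand}
\text{the least prime $p$ with $p^p\geq n$ satisfies $p^p\leq n^4$.}
\end{equation}
So for our choice, $p^p$ is at most $n^4$ or at most a computable function of $k$. Theorem~\ref{thm:program}(1) now gives a reduction from $p$-CLIQUE.

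Otherwise, for every $b$ there is a least $k(b)\geq2$ for which the second alternative holds, and it is computable from $b$. Let $\C$ consist of the queries $q_{j(b,k(b)),k(b)}$. The $b$-th query has width greater than $b$, so $w$ is unbounded on $\C$ and $\C$ is decidable. All the sets $\Gamma_j$ involved are empty. Thus $\algE$ evaluates each $q_{j,k}\in\C$ in time $f(j,k)M^c\leq|q_{j,k}|M^c$.
\end{proof}

The failure of the dichotomy can also be stated without queries.

\begin{corollary}\label{cor:graphs}
Assume $\FPT\neq\Wone$. There is a computable sequence of finite sets of graphs $\mathcal F_k$ such that deciding whether a graph has a subgraph isomorphic to a member of $\mathcal F_k$, with parameter $k$, is neither in $\FPT$ nor $\Wone$-hard.
\end{corollary}

\begin{proof}
Take colours $1,\dots,r$: one for elements, one for each relation, and one for each argument position. Encode a database by a coloured vertex for each element and each fact. Join each fact to its $i$-th entry by a new path of length $r+3$, whose first inner vertex has the colour of position $i$. Then represent colour $a$ on a vertex by an edge to a new cycle of length $a+2$. These are the only cycles of length at most $r+2$.

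In an arbitrary graph $H$, say that a vertex has colour $a$ if it is adjacent to a cycle of length $a+2$ that avoids it. Let $D(H)$ contain $R(x_1,\dots,x_s)$ if the $x_i$ have the element colour and some vertex of colour $R$ is joined to each $x_i$ by a path as above. This decoding takes polynomial time and inverts the encoding.

For $q\in\LL_{\neq}$, the property $D(H)\models q$ passes to supergraphs and is witnessed by a subgraph with $O(|q|)$ vertices. So it amounts to containing a member of a finite set of graphs computable from $q$. Apply this to an enumeration of the intermediate class given by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use a delayed diagonalisation with priorities, in the tradition of \cite{Ladner,DF}. Priorities are needed because the function of the parameter in a purported running time may turn out not to be total. By Proposition~\ref{prop:sparql}, it suffices to find a suitable class of queries $q_{j,k}$.

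\head{The construction.} Let $\Pi_0$ be $p$-CLIQUE. Enumerate all triples $(\algA_e,h_e,i_e)$, for $e\geq1$, consisting of an algorithm, a partial computable function $\mathbb N\to\mathbb N$ and an index in $\{0,\dots,r\}$. Each triple is to occur infinitely often. Put $\chi_e=1$ if $i_e=0$, and $\chi_e=0$ otherwise.

We define a computable function $\col(k,s)\in\{0,1\}$, for $k\geq2$, in stages $s=0,1,\dots$. By the recursion theorem, the definition may use a computable function $j(k)$ with $\gamma_{j(k)}=\col(k,\cdot)$. Let $T(k,s)\geq s$ be the time at which $\M$ on input $j(k)$ finishes computing $\col(k,s)$. Our class is
\[
\C=\{q_k\mid k\geq2\},\qquad\text{where } q_k=q_{j(k),k}.
\]
It is decidable.

A \emph{witness for $e$} is a triple $(x,b,s_0)$ as follows. The instance $x$ of $\Pi_{i_e}$ has length $n$ and parameter $k$, the value $h=h_e(k)$ is defined, $b\geq1$, and:
\begin{enumerate}
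\item[(W1)] $\col(k',s)=\chi_e$ whenever $b<k'\leq h$ and $s_0\leq s\leq n^{2e}$;
\item[(W2)] $n>\tau^{6\tau h^2}$, where $\tau=2+h+\max_{2\leq k'\leq h}T(k',s_0)$;
\item[(W3)] $\algA_e$ does not return the correct answer on $x$ within $n^{eb}$ steps.
\end{enumerate}
Empty maxima are $0$. Note that (W2) implies $n>h$ and $n\geq2$. Since $T(k',s)\geq s$, condition (W1) has the following consequence.
\begin{quote}
$(*)$ If $b<k'\leq h$, then at every time from $T(k',s_0)$ to $n^{2e}$, the machine $\M$ on input $j(k')$ is green if and only if $\chi_e=1$.
\end{quote}

At stage $s$, call $e\leq s$ \emph{done} if it has a witness for which $n^{2e},b,s_0<s$ and $h_e(k)$ converges within $s$ steps. This can be decided from the earlier stages. Define the \emph{reach} $R_e(s)$ as follows.
\begin{itemize}
\item If $e>s$, then $R_e(s)=0$.
\item If $e$ is done, then $R_e(s)=R_e(s-1)$.
\item Otherwise $R_e(s)$ is the maximum of $h_e(k)$ over those $k\leq s$ for which each of $h_e(0),\dots,h_e(k)$ converges within $s$ steps.
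\end{itemize}
Put $\col(k',s)=\chi_e$ for the least $e$ with $k'\leq R_e(s)$, and $\col(k',s)=0$ if there is no such $e$. By induction on $s$, the function $\col$ is total.

\begin{lemma}\label{lem:witness}
For every $e$, the function $R_e$ is bounded. If $h_e$ is total, then $e$ has a witness.
\end{lemma}

\begin{proof}
We use induction on $e$. If $h_e$ is not total, then $R_e$ uses only finitely many of its values. If $e$ has a witness, then $e$ is done from some stage on, and $R_e$ is again bounded. It remains to exclude the case where $h_e$ is total and $e$ has no witness.

Let $b\geq1$ bound $R_1,\dots,R_{e-1}$. Let $s_0(k)$ be the least $s\geq\max\{e,k\}$ such that each of $h_e(0),\dots,h_e(k)$ converges within $s$ steps. Since $e$ is never done, $\col(k',s)=\chi_e$ whenever $b<k'\leq h_e(k)$ and $s\geq s_0(k)$. So for every instance $x$ with parameter $k$, the triple $(x,b,s_0(k))$ satisfies (W1). It satisfies (W2) once $n$ exceeds a computable function of $k$. As it is not a witness, $\algA_e$ then decides $x$ within $n^{eb}$ steps. The remaining instances have length bounded by a computable function of $k$, and $\Pi_{i_e}$ is decidable. Hence $\Pi_{i_e}\in\FPT$, a contradiction.
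\end{proof}

In the rest of the proof, the constants in $O(\cdot)$ are independent of $e$ and $b$.

\head{The class is not fixed-parameter tractable.} Suppose that $q_k$ can be evaluated in time $g(k)M^{O(1)}$ with $g$ computable. Let $\algA$ be the algorithm that, on an instance $(H,k)$ of $p$-CLIQUE of length $n$, runs two procedures in parallel. The first is exhaustive search. The second finds the least prime $p$ with $p^p\geq n$ and tests whether $p\in\Gamma_{j(k)}$. If so, it evaluates $q_k$ on the database from Theorem~\ref{thm:program}(1).

Choose a total computable function $\hat h$ such that, for $k\geq2$, the value $\hat h(k)$ exceeds $k$, $j(k)$, $\nu$, $g(k)$ and the time needed to compute $j(k)$ and $q_k$. Take a large $e$ whose triple is $(\algA,\hat h,0)$, and a witness for $e$.

If $k\leq b$, exhaustive search answers in time $n^{O(b)}$. Otherwise $b<k\leq h$. By (W2) we have $p>\tau$, and by \eqref{eq:bertrand} we have $p\leq n^2$. So $p>\max\{j(k),\nu\}$ and $T(k,s_0)\leq p-1\leq n^{2e}$. By $(*)$, $p\in\Gamma_{j(k)}$. Since $p^p\leq n^4$ and $n>h$, the second procedure answers correctly in time $n^{O(1)}$. For large $e$, both cases contradict (W3).

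\head{No $\Pi_i$ reduces to the class.} Let $i\geq1$. Suppose that a reduction from $\Pi_i$ runs in time $g(k)n^a$ and asks only about queries $q_{k'}$ with $k'\leq g(k)$, where $g$ is computable. Let $\algA$ run this reduction and answer its oracle calls with $\algE$. Choose a total computable function $\hat h$ such that $\hat h(k)$ exceeds $g(k)$ and all $f(j(k'),k')$ with $2\leq k'\leq g(k)$. Take a large $e\geq a+1$ whose triple is $(\algA,\hat h,i)$, and a witness for $e$.

Consider an oracle call made on the instance of this witness, with query $q_{k'}$ and a database of size $M$. Since $n>h$, we have $M\leq n^{a+1}$ and $f(j(k'),k')<n$. There are three cases.
\begin{itemize}
\item If $k'\leq b$, the call takes time at most $nM^{b+c}$.
\item If no $p\in\Gamma_{j(k')}$ satisfies $M^{1/(6k')}\leq p^p\leq M^2$, the call takes time at most $nM^c$.
\item Otherwise $b<k'\leq h$ and there is such a prime $p$. Then $p\leq M^2\leq n^{2e}$, and $\M$ on input $j(k')$ is green at time $p-1$. As $\chi_e=0$, statement $(*)$ gives $p-1<T(k',s_0)$, and so $p\leq\tau$. Hence $M^{k'}\leq(p^p)^{6k'^2}\leq\tau^{6\tau h^2}<n$, and the call takes time at most $n^2M^c$.
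\end{itemize}
Thus $\algA$ answers correctly in time $n^{O(b)}$. For large $e$ this contradicts (W3), and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Conclusions}\label{sec:conc}

Unless $\FPT=\Wone$, adding FILTER or SELECT to well-designed SPARQL destroys both parts of the classification in \cite{Romero}: the dichotomy (Theorem~\ref{thm:main}) and the computable width measure (Theorem~\ref{thm:width}). The cause is already present in unions of CQs with inequalities. All the inequalities can even be confined to one fixed query $\theta$.

Like other classes obtained by diagonalisation, ours are artificial. Their role is to show that a classification theorem must restrict the language further. Our results leave two such restrictions open. First, the construction needs a disjunction, so it does not settle the case of single CQs with inequalities. In particular, Corollary~\ref{cor:graphs} concerns families of patterns, and does not settle the embedding problem for single patterns raised in \cite{Grohe}. Second, our SELECT queries use UNION, so they do not show that the classification of \cite{MS} cannot be extended to all UNION-free well-designed pattern trees.

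We have not estimated $L$ or $\delta$. It would be interesting to know how simple $\theta$ can be, and for which fixed queries $\theta$ the classes of queries $\theta\vee\alpha$ still obey a dichotomy.

\appendix
\section{Appendix: proof of Lemma~\ref{lem:completion}}

Let $D$ be an $L$-local database with input $j$, with $m$ elements and at least $m^{3-\delta}$ closed triples. The plan is that of \cite{BKT,TaoRings}. We find a large set $A$ for which the quotients $(a-a')/(b-b')$ of its differences form a field. The tools are also standard: the graph argument behind the Balog--Szemer\'edi--Gowers theorem and Ruzsa's covering lemma (see \cite{TV}), and a telescoping count as in \cite{TaoProd}. However, $D$ need not embed into any ring, so we cannot quote these results. We prove versions of them in which every equation follows from boundedly many facts.

\head{Forced statements.} Consider a statement about some elements of $D$, written with the operations of a standard database, subtraction and division. It is \emph{forced at level $c$} if there is a set $W$ of at most $c$ facts of $D$, mentioning all these elements, such that every embedding of $W$ into a standard database makes the statement true. This includes the requirement that its denominators are non-zero. Three properties are immediate.
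\begin{enumerate}
\item[(F1)] Facts of $D$, and inequalities between distinct elements of $D$, are forced at level $2$.
\item[(F2)] Suppose that some statements are forced at levels $c_1,\dots,c_r$. Then any statement about the same elements that follows from them in standard databases is forced at level $\sum_i c_i$.
\item[(F3)] If moreover $\sum_ic_i\leq L$, then one embedding into a standard database makes all these statements true.
\end{enumerate}
We say \emph{forced} for ``forced at level $O(1)$'', and write $P\equiv Q$ if $P=Q$ is forced. The argument has boundedly many steps, and its implied constants do not depend on $D,j,L$ or $\delta$. We choose $L$ above all the sums of levels that occur, then $\delta$ small enough, and finally $m_0\geq2^{1/\delta}$. The last choice makes every constant factor $m^{O(\delta)}$. By (F1) and (F3), two elements of $D$ that are forced equal are identical.

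Suppose that each member of some collection has an associated expression. A \emph{sound labelling} assigns labels to the members so that equally labelled members have forced equal expressions. We obtain such labellings from the following principle.
\begin{quote}
$(\dagger)$ Suppose that each member has at least $s$ \emph{certificates} from a pool of $S$, and that members sharing a certificate have forced equal expressions. Then there is a sound labelling with at most $S/s$ labels.
\end{quote}
To see this, take a maximal set of members with pairwise disjoint sets of certificates. Label each member by one in this set with which it shares a certificate. The level at most doubles.

\begin{claim}\label{cl:Z}
There is a set $Z\subseteq\dom(D)$ of size at least $m^{1-O(\delta)}$ such that each $z\in Z$ is the last entry of at least $m^{2-\delta}/2$ closed triples, and the differences $z-z'$, for $(z,z')\in Z^2$, have a sound labelling with $m^{1+O(\delta)}$ labels.
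\end{claim}

\begin{proof}
Put $\rho=2m^\delta$. Let $Z_0$ consist of the elements that are the last entry of at least $m^2/\rho$ closed triples. Then $|Z_0|\geq m/\rho$. Form a bipartite graph by joining $z\in Z_0$ to $x\in\dom(D)$ when $x+z$ is defined. Each $z\in Z_0$ has at least $m/\rho$ neighbours. Call a pair in $Z_0^2$ \emph{poor} if it has fewer than $m/(32\rho^2)$ common neighbours.

Let $U\subseteq Z_0$ be the neighbourhood of a uniformly random $x\in\dom(D)$. The expectation of $|U|^2$ is at least $|Z_0|^2/\rho^2$. The expected number of poor pairs in $U^2$ is at most $|Z_0|^2/(32\rho^2)$. So for some $x$,
\[
|U|^2-16\cdot\#\{\text{poor pairs in }U^2\}\geq|Z_0|^2/(2\rho^2).
\]
For this $x$ we have $|U|\geq|Z_0|/(2\rho)$, and at most $|U|^2/16$ pairs are poor. Let $Z$ consist of the elements of $U$ with at most $|U|/4$ poor partners in $U$. Then $|Z|\geq3|U|/4$.

For $z,z'\in Z$, at least $|U|/2$ elements $z''\in U$ form a poor pair with neither. So there are at least $m^{3-O(\delta)}$ walks $z,x,z'',x',z'$. Each walk yields four elements of $D$,
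\[
s_1=x+z,\quad s_2=x+z'',\quad s_3=x'+z'',\quad s_4=x'+z',
\]
with $z-z'\equiv s_1-s_2+s_3-s_4$. Given $z$, this quadruple determines the walk, by cancellation. Apply $(\dagger)$ with the quadruples as certificates, from a pool of $m^4$.
\end{proof}

\head{Multipliers.} Let $\Omega$ be the set of closed triples whose last entry lies in $Z$. Write $|\Omega|=4\beta m^3$, so that $1\geq\beta\geq m^{-O(\delta)}$. Define
\begin{align*}
A&=\{a\mid a\text{ begins at least $2\beta m^2$ triples of }\Omega\},\\
X_a&=\{x\mid(a,x,z)\in\Omega\text{ for at least $\beta m$ elements }z\}\qquad(a\in A),\\
B&=\{y\mid y+z\text{ is defined for at least $\beta m$ elements }z\in Z\}.
\end{align*}
By averaging, $|A|\geq2\beta m$ and $|X_a|\geq\beta m$ for $a\in A$. Put
\[
\Lambda_a=N\cup\{a,\sigma(a),\lo(a),\hi(a)\},\qquad \Lambda=\bigcup_{a\in A}\Lambda_a.
\]
If $(a,x,z)$ is closed and $\lambda\in\Lambda_a$, then $a+z$, $x+z$ and $(\lambda\times x)+z$ are defined, as they have depth at most $3$. Therefore $A\subseteq B$ and $X_a\subseteq B$. Moreover, for $\lambda\in\Lambda_a$ and $x\in X_a$, the product $\lambda\times x$ is defined and lies in $B$.

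\begin{claim}\label{cl:sums}
Fix $n=O(1)$ and signs $\epsilon_1,\dots,\epsilon_n$. The sums $\sum_i\epsilon_iy_i$, for $\bar y\in B^n$, have a sound labelling with $m^{1+O(\delta)}$ labels.
\end{claim}

\begin{proof}
For $y\in B$, let $\Sigma_y$ be the set of defined sums $y+z$ with $z\in Z$. By cancellation, $|\Sigma_y|\geq\beta m$. Take a maximal $B_0\subseteq B$ whose sets $\Sigma_y$ pairwise share fewer than $\beta^2m/5$ elements. Then $|B_0|\leq3/\beta$. Otherwise $\lceil2/\beta\rceil\leq3/\beta$ of these sets would cover at least $2m-\frac9{10}m>m$ elements.

By maximality, each $y\in B$ has an \emph{anchor} $y^\circ\in B_0$ with $|\Sigma_y\cap\Sigma_{y^\circ}|\geq\beta^2m/5$. Each common element gives a pair $(z,z')\in Z^2$ with $y+z'=y^\circ+z$ in $D$, and so $y-y^\circ\equiv z-z'$. For fixed $y$, either entry of such a pair determines the other.

Given $\bar y$, choose such a pair for each $i$, ordered so that $\epsilon_i(y_i-y_i^\circ)\equiv z_i-z_i'$. There are at least $m^{n-O(\delta)}$ choices. Fix $z_0\in Z$ once and for all, and put $z'_{n+1}=z_0$. Then
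\[
\sum_{i=1}^n\epsilon_iy_i\ \equiv\ \sum_{i=1}^n\epsilon_iy_i^\circ+\sum_{i=0}^n(z_i-z'_{i+1}).
\]
As a certificate, take the $n$ anchors together with the labels that Claim~\ref{cl:Z} gives to the $n+1$ pairs $(z_i,z'_{i+1})$. The pool has size at most $m^{n+1+O(\delta)}$. By the displayed equation, tuples that share a certificate have forced equal sums.

For fixed $\bar y$, different choices give different certificates. Indeed, $z_0$ and the first label determine $z_1'$, which determines $z_1$. Then $z_1$ and the second label determine $z_2'$, and so on. The claim follows from $(\dagger)$.
\end{proof}

A \emph{$\Lambda$-expression} is a formal expression of size $O(1)$ built from elements of $\Lambda$ with addition, subtraction and multiplication. It need not be defined in $D$.

\begin{claim}\label{cl:cover}
For each $\Lambda$-expression $P$ there are a set $T$ of $m^{O(\delta)}$ expressions of size $O(1)$, and signs $\epsilon_1,\dots,\epsilon_n$ with $n=O(1)$, with the following property. For every $y\in B$ there are $\tau\in T$ and $y_1,\dots,y_n\in B$ with
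\[
Py\equiv\tau+\sum_i\epsilon_iy_i .
\]
\end{claim}

\begin{proof}
Suppose first that $P=\lambda\in\Lambda_a$. Label the sums of two elements of $B$ by Claim~\ref{cl:sums}. For each $y\in B$, the sums $y+x$ with $x\in X_a$ carry $|X_a|$ different labels. Take a maximal $Y\subseteq B$ for which these sets of labels are pairwise disjoint. Then $|Y|\leq m^{O(\delta)}$. For every $y\in B$ there are $y_0\in Y$ and $x,x'\in X_a$ with $y+x\equiv y_0+x'$. Hence
\[
\lambda y\equiv\lambda y_0+(\lambda\times x')-(\lambda\times x),
\]
and the last two terms are elements of $B$. So we can take $T=\{\lambda y_0\mid y_0\in Y\}$.

The general case follows by induction on $P$. For a sum or a difference, add or subtract the two representations. For a product $PP'$, write $P'y\equiv\tau'+\sum_i\epsilon_iy_i$. Then $PP'y\equiv P\tau'+\sum_i\epsilon_iPy_i$, and we substitute the representation of each $Py_i$. The new member of $T$ is determined by $O(1)$ members of the two old sets, so there are $m^{O(\delta)}$ possibilities for it.
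\end{proof}

A \emph{fraction} is a tuple $(a,a',b,b')\in A^4$ with $b\neq b'$, read as the expression $(a-a')/(b-b')$.

\begin{claim}\label{cl:fraction}
Let $P,Q$ be $\Lambda$-expressions such that $Q\neq0$ is forced. Then $P/Q$ is forced equal to at least $m^{3-O(\delta)}$ fractions.
\end{claim}

\begin{proof}
By Claim~\ref{cl:cover}, each expression $Qa-Pb$ with $(a,b)\in A^2$ is forced equal to one of $m^{O(\delta)}$ expressions plus a signed sum of $O(1)$ elements of $B$. By Claim~\ref{cl:sums}, the expressions $Qa-Pb$ therefore have a sound labelling with $m^{1+O(\delta)}$ labels. By the Cauchy--Schwarz inequality, at least $|A|^4/m^{1+O(\delta)}\geq m^{3-O(\delta)}$ tuples $(a,a',b,b')$ satisfy
\[
Q(a-a')\equiv P(b-b').
\]
If $b=b'$, then $a\equiv a'$ and so $a=a'$. There are at most $m^2$ such tuples, which is less than half of the total when $\delta$ is small. All the others are fractions forced equal to $P/Q$.
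\end{proof}

\head{The total database.} Let $\lambda\in\Lambda$ and let $\xi,\zeta$ be fractions. Each of
\[
\lambda,\quad\xi,\quad\xi+\zeta,\quad\xi-\zeta,\quad\xi\zeta,\quad\sigma(\xi)
\]
is forced equal to a quotient $P/Q$ as in Claim~\ref{cl:fraction}. For $\sigma(\xi)$ this uses that $\sigma(a)\in\Lambda$ for all $a\in A$. So each of them is forced equal to at least $m^{3-O(\delta)}$ fractions.

In particular, $\xi-\zeta$ is forced equal to a fraction $(a,a',b,b')$. If $a=a'$, then $\xi=\zeta$ is forced. Otherwise $\xi\neq\zeta$ is forced, by (F1). Let $c_0=O(1)$ be a level that suffices for all the statements in this paragraph and the previous one.

Write $\xi\sim\zeta$ if $\xi=\zeta$ is forced at level $c_0$. If $\xi\not\sim\zeta$, then $\xi\neq\zeta$ is forced at level $c_0$. By (F3), an equality between fractions that is forced at any level up to $L-c_0$ therefore implies $\sim$. In particular, $\sim$ is an equivalence relation. There are at most $m^4$ fractions and each class contains at least $m^{3-O(\delta)}$ of them. So there are at most $m^{1+O(\delta)}\leq m^{1.1}$ classes.

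For $\lambda\in\Lambda$, the fractions forced equal to $\lambda$ at level $c_0$ lie in one class, which we call $\lambda^*$. The map $\lambda\mapsto\lambda^*$ is injective, by (F1) and (F3). Define a database $D^*$ on the classes with the following facts:
\begin{itemize}
\item $[\xi]+[\zeta]=[\omega]$ whenever $\xi+\zeta=\omega$ is forced at level $c_0$, and likewise for $\times$ and $\sigma$;
\item each constant has the value $\lambda^*$, where $\lambda$ is its value in $D$;
\item $\lo(a^*)=\lo(a)^*$ and $\hi(a^*)=\hi(a)^*$ for all $a\in A$.
\end{itemize}

We check that $D^*$ is $L_0$-local. Take at most $L_0$ of its facts, and choose a representative of each class occurring in them. Each fact, read as an equation between these representatives, is forced. So is the inequality between representatives of different classes. The levels add up to $O(L_0^2)$, and we take $L$ above this sum. By (F3), one embedding into a standard database makes all these statements true. Sending each class to the value of its representative then embeds the given facts.

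Thus $D^*$ is $L_0$-local, and it is total by construction. If $\lambda+\lambda'=\lambda''$ is a fact of $D$ with entries in $N$, then $\lambda^*+\lambda'^*=\lambda''^*$ holds in $D^*$, because representatives of the two sides are forced equal. Applying this along the numerals shows that $D^*$ has input $j$. Finally, $\lo$ and $\hi$ are defined on $\{a^*\mid a\in A\}$, which has at least $m^{1-O(\delta)}\geq m^{0.9}$ elements. This proves Lemma~\ref{lem:completion}. \qed

\end{document}
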